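# An $O(n^2L\log n)$ Algorithm in Unit-Cost Arithmetic for a Monotone Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for a linear complementarity problem with integer data and a positive semi-definite matrix. It finds an exact solution, or shows that there is none, in $O(n^2L\log n)$ arithmetic operations and comparisons. Mizuno's bound is $O(n^3L)$, and the bound obtained for linear programming by fast matrix multiplication is $n^{\omega+o(1)}L$ with $\omega\le 9/4$. Our algorithm needs neither an initial point nor fast matrix multiplication. It relies on the unit cost of operations on long numbers, but uses no floor function or integer division. A second version takes $O(n^2L\log L)$ operations on integers of $O(L)$ bits.

## 1. Introduction

This paper shows that a linear complementarity problem with a positive semi-definite matrix can be solved in $O(n^2L\log n)$ arithmetic operations, each counted at unit cost. Let $n\ge2$. Let $M=(m_{ij})$ be an $n\times n$ integer matrix, not necessarily symmetric, with $u^TMu\ge0$ for all $u$, and let $b$ be an integer vector. We consider the following problem.

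**LCP** Find $(x,y)\ge0$ such that $y=Mx+b$ and $x^Ty=0$.

A pair $(x,y)\ge 0$ with $y=Mx+b$ is called feasible. Linear programming (LP) and convex quadratic programming are special cases [5]. The input size is
$$L=n+\sum_{i,j}\lceil\log_2(1+|m_{ij}|)\rceil+\sum_i\lceil\log_2(1+|b_i|)\rceil .$$
Our bounds hold with $L$ replaced by
$$H=\Big\lceil\sum_i\log_2\Big(2+|b_i|+\sum_j|m_{ij}|\Big)\Big\rceil,\qquad n\le H\le L .$$

Karmarkar [9] introduced rank one updates into interior point methods. Using them, Kojima, Mizuno and Yoshise [10] solved LCP in $O(n^3L)$ operations. Mizuno [14] obtained the same bound from any interior feasible point with components between $2^{-O(L)}$ and $2^{O(L)}$. Later work on LCP has improved the iteration bounds for wider matrix classes; see Ma, Végh and Vladu [13].

For LP, Anstreicher [1] obtained $O(n^3L/\log n)$. Cohen, Lee and Song [4] and van den Brand [19] reduced the cost per bit of accuracy to about $n^\omega$ plus further terms, where $\omega$ is the exponent of matrix multiplication. Jiang, Kyng and Zöcklein [8] removed those terms with a randomized method. The bound $\omega\le9/4$ was announced in [15], which also lists a strongly polynomial algorithm for LP. Li, Tang and Fang [12] reduced the exponent of that algorithm to 50, so for LP it is preferable when $L$ is extremely large. Outside that range, we know of no published bound below $n^\omega L$.

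We prove the following for positive semi-definite $M$ (Theorems 1 and 5).

- For integer data, $O(n^2H\log n)$ operations $+,-,\times,/$ and comparisons solve LCP exactly or show that it has no solution. No initial point is needed.
- For integer data, $O(n^2H\log H)$ operations $+,-,\times$ and comparisons on $O(H)$-bit integers also suffice. This version can be implemented with $n^3H(\log H)^{O(1)}$ bit operations.
- For real data, starting near the central path, $O(n^3+n^2T\log n)$ operations reduce the path parameter by a factor $2^T$.

If the entries have $k$ bits, the first bound is $O(n^3(k+\log n)\log n)$. For small entries this is within logarithmic factors of one Gaussian elimination.

The model is the usual one of exact arithmetic with comparisons [3], in which the bound of [14] is also counted. We exclude integer division, which makes unit-cost machines unrealistically strong [2]. We do use long numbers in an essential way. Our results therefore say nothing about $\omega$ or about floating point running times.

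The first ingredient is the old device of packing many short integers into one long integer (binary segmentation; see Pan [16]). It makes a rank one update cost about $n$ operations instead of $n^2$. Without a floor function, however, unpacking takes one comparison per bit. Applied directly to an interior point method with $L$-bit iterates, the device gains nothing.

The second ingredient removes this obstacle. After a suitable normalization, the next $s$ halvings of the path parameter depend only on $O(s+\log n)$ leading bits of the data. We therefore follow the path by a recursion on $s$, in which almost all updates have $O(\log n)$-bit entries.

The recursion is modelled on the fast Euclidean algorithms of Lehmer [11] and Schönhage [17], and is related to iterative refinement for LP [7]. The normalization is a Cayley transform. Its LP form, together with the bound in Lemma 2(b), appears in [8]. The backward stability of inverse updates, used in Lemma 7, was established by Ghadiri, Peng and Vempala [6]. At the bottom of the recursion we run the rank one update method of [9, 10, 14]. We prove the forms of these facts that we need.

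Section 2 describes the algorithm and states its correctness as Theorem 1, which is proved in Section 3. Section 4 counts the operations.

## 2. The algorithm

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e=(1,\dots,1)^T$, and $X=\operatorname{diag}(x)$, and similarly for other vectors. The symbol $\lfloor A\rfloor_k$ denotes $A$ with each entry rounded down to a multiple of $2^{-k}$. Distance from the central path is measured by
$$\delta(x,y,\mu)=\|Xy/\mu-e\| .$$

Call a pair $(P,Q)$ of $n\times n$ matrices *admissible* if
$$(Pu)^T(Qu)\ge0\quad\text{and}\quad u^T(P+Q)u\ge\|u\|^2\qquad\text{for all }u. \tag{1}$$
The pair $(I,M)$ is admissible. The identity
$$4(Nu)^T(I-N)u=\|u\|^2-\|(2N-I)u\|^2 \tag{2}$$
shows that $(N,I-N)$ is admissible if and only if $\|2N-I\|\le1$. In that case $\|N\|\le 1$ and $\|I-N\|\le1$.

Let $s_0=\lceil\log_2(32n)\rceil$, and call $s_0,2s_0,4s_0,\dots$ the *levels*. Our main procedure receives a level $s$ and data $(P,Q,x,y,\mu)$ satisfying
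$$(P,Q)\text{ is admissible},\quad (x,y)>0,\quad \mu>0,\quad \delta(x,y,\mu)\le\tfrac18+2^{-s}, \tag{3}$$
and
$$\begin{gathered}\|P\|,\ \|Q\|,\ x_i,\ y_i\le2^s,\qquad \mu\text{ is a power of two in }[2^{-s},2^s],\\ \text{all entries of }P,Q,x,y\text{ are multiples of }2^{-24s}.\end{gathered} \tag{4}$$
It is to return a vector $u$ such that
$$(x+Pu,\ y+Qu)>0,\qquad \delta(x+Pu,\ y+Qu,\ 2^{-s}\mu)\le\tfrac18-2^{-s}. \tag{5}$$

**Procedure ADVANCE$(P,Q,x,y,\mu,s)$**

**A1:** Choose powers of two $d_i$ with $1\le x_i/d_i<2$. Put
$$\tilde x=D^{-1}x,\quad \tilde y=Dy/\mu,\quad \tilde P=D^{-1}P,\quad \tilde Q=DQ/\mu,\quad J=\tilde P+\tilde Q .$$
Compute $Z$ with $\|Z-J^{-1}\|\le2^{-12s}$.

**A2:** With $\eta=2^{-5s}$, put
$$\hat N=\big\lfloor(1-\eta)\tilde PZ+\tfrac\eta2I\big\rfloor_{6s},\qquad \hat x=\lfloor\tilde x\rfloor_{6s},\qquad \hat y=\lfloor\tilde y\rfloor_{6s}.$$

**A3:** If $s=s_0$, let $v=\mathrm{SHORT}(\hat N,\hat x,\hat y)$. Otherwise let $v=v^1+v^2$, where
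$$\begin{aligned}v^1&=\mathrm{ADVANCE}\big(\hat N,\ I-\hat N,\ \hat x,\ \hat y,\ 1,\ s/2\big),\\ v^2&=\mathrm{ADVANCE}\big(\hat N,\ I-\hat N,\ \hat x+\hat Nv^1,\ \hat y+(I-\hat N)v^1,\ 2^{-s/2},\ s/2\big).\end{aligned}$$

**A4:** Return $u=\lfloor Zv\rfloor_{12s}$.

In the *exact form* of ADVANCE, the outermost call takes $Z=J^{-1}$ and returns $u=Zv$ without rounding. The inner calls are unchanged.

**Procedure SHORT$(\hat N,\hat x,\hat y)$**

Here $s=s_0$, and $m$ is the power of two with $10\sqrt n\le m<20\sqrt n$. Start with $(x,y)=(\bar x,\bar y)=(\hat x,\hat y)$ and $v=0$. Let $\mu$ run in decreasing order through $1$ and the numbers
$$2^{-j}\Big(1-\frac k{2m}\Big),\qquad 0\le j<s,\quad 1\le k\le m .$$
For each $\mu$ perform S1 and S2. At the end return $v$.

**S1:** Let $\bar J=\bar Y\hat N+\bar X(I-\hat N)$, and let $\bar Z$ satisfy $\|\bar Z-\bar J^{-1}\|\le2^{-12s}$. Compute $w=\lfloor\bar Z(\mu e-Xy)\rfloor_{12s}$. Add $\hat Nw$ to $x$, $(I-\hat N)w$ to $y$, and $w$ to $v$.

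**S2:** For each $i$ with $|x_i-\bar x_i|>\bar x_i/20$ or $|y_i-\bar y_i|>\bar y_i/20$, reset $(\bar x_i,\bar y_i)$ to $(x_i,y_i)$.

Section 4 explains how $Z$ and $\bar Z$ are computed. To solve LCP we regularize $M$ and add an artificial variable as in [10].

**Step 1:** Put $\Lambda=2^H$, $\varepsilon=1/(16\Lambda^4)$, $\rho=2\Lambda$, $\sigma=16\Lambda^3$ and $T=13H+16$. Let
$$M'=\begin{pmatrix}M+\varepsilon I&e\\-e^T&0\end{pmatrix},\quad b'=\begin{pmatrix}b\\(n+1)\rho\end{pmatrix},\quad x=\begin{pmatrix}\rho e\\ \sigma\end{pmatrix},\quad y=M'x+b',\quad \mu=\rho\sigma .$$

**Step 2:** Apply ADVANCE in dimension $n+1$ to the pair $(I,M')$. After each call replace $(x,y,\mu)$ by $(x+u,\ y+M'u,\ 2^{-s}\mu)$.

- *Version A* uses the exact form with the least level $s\ge n+1$, and repeats until $\mu\le2^{-T}\rho\sigma$.
- *Version B* makes one ordinary call with the least level $s\ge T$.

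**Step 3:** For each $i\le n$, use continued fractions to look for a fraction $z_i$ with denominator at most $\Lambda$ such that $|z_i-\lfloor x_i\rfloor_{2H+4}|<1/(2\Lambda^2)$.

**Step 4:** If all $z_i$ exist, have a common denominator at most $\Lambda$, and $(z,Mz+b)$ solves LCP, output this solution. Otherwise report that LCP has no solution.

**Theorem 1.**

(i) *Under (3) and (4), ADVANCE returns a vector satisfying (5). For the exact form, (3) alone suffices and the data may be real.*

(ii) *If $M$ is positive semi-definite and $M,b$ are integral, both versions of the algorithm give the correct answer.*

## 3. Proof of Theorem 1

Throughout, $s$ is a level, so $2^s\ge32n$ and $s\ge5$.

**Lemma 2.**

(a) *Let $(P,Q)$ be admissible and $a,c>0$. Then $J=AP+CQ$ is nonsingular. If all $a_i,c_i$ lie in $[2^{-3s},2^{3s}]$, then $\|J^{-1}\|\le2^{7s}$.*

(b) *Let $\hat x\ge e$, $\hat y\ge e/3$ and $\delta(\hat x,\hat y,1)\le1/5$. Let $(x,y)>0$ satisfy $(x-\hat x)^T(y-\hat y)\ge0$ and $\delta(x,y,\mu)\le1/5$, where $2^{-s}\le\mu\le1$. Then $\|x\|_1+\|y\|_1\le8n$, and all $x_i,y_i$ lie in $[2^{-2s},2^s]$.*

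**Proof:** (a) By (1),
$$\|(AC)^{-1/2}Ju\|^2\ge\|(AC^{-1})^{1/2}Pu\|^2+\|(CA^{-1})^{1/2}Qu\|^2,\qquad \|Pu\|^2+\|Qu\|^2\ge\tfrac12\|u\|^2 .$$
Hence $J$ is nonsingular. Under the stated bounds, $2^{6s}\|Ju\|^2\ge2^{-6s-1}\|u\|^2$.

(b) We have $\hat x^Ty+\hat y^Tx\le\hat x^T\hat y+x^Ty\le2.4n$, which gives the upper bounds. Since $x_iy_i\ge0.8\mu$, every component is at least $\mu/(10n)\ge2^{-2s}$. ∎

**Lemma 3.** *Suppose that $\|2\hat N-I\|\le1$ and that $\hat x,\hat y$ are as in Lemma 2(b). Then each execution of S1 gives $(x,y)>0$ with $\delta(x,y,\mu)\le1/16$. Its increments satisfy $\|X^{-1}\Delta x\|\le 1/3$ and $\|Y^{-1}\Delta y\|\le1/3$, where $X,Y$ are taken before the step.*

**Proof:** We show inductively that $\delta(x,y,\mu)\le1/5$ before each step. This holds for the first step. By (2), Lemma 2(b) then applies to the current point.

First consider the exact direction $w^*=\bar J^{-1}(\mu e-Xy)$, with $\Delta x=\hat Nw^*$ and $\Delta y=(I-\hat N)w^*$. By S2, the numbers $\pi_i=\bar x_i\bar y_i/\mu$ lie in $[0.72,1.33]$. Put
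$$p_i=\sqrt{\pi_i}\,\Delta x_i/\bar x_i,\qquad q_i=\sqrt{\pi_i}\,\Delta y_i/\bar y_i .$$
Then $p_i+q_i=(1-x_iy_i/\mu)/\sqrt{\pi_i}$ and $p^Tq=\Delta x^T\Delta y/\mu\ge0$. Therefore
$$\|p\|^2+\|q\|^2\le\|p+q\|^2\le0.04/0.72<0.056 .$$
The Newton equation gives
$$(x_i+\Delta x_i)(y_i+\Delta y_i)-\mu=(y_i-\bar y_i)\Delta x_i+(x_i-\bar x_i)\Delta y_i+\Delta x_i\Delta y_i .$$
Hence
$$\delta(x+\Delta x,y+\Delta y,\mu)\le\frac{\sqrt{1.33}}{20}(\|p\|+\|q\|)+\|p\|\|q\|<0.05 .$$
Also $\|X^{-1}\Delta x\|\le\|p\|/(0.95\sqrt{0.72})<0.3$, and likewise for $y$.

The computed direction satisfies $\|w-w^*\|\le2^{-11s}$. The components of $x,y$ lie in $[2^{-2s},2^s]$, and $\mu\ge2^{-s}$. Using $w$ in place of $w^*$ therefore changes the relative increments by at most $2^{-9s}$ and the value of $\delta$ by at most $2^{-8s}$. This proves the assertions for this step, including positivity.

The next target satisfies $(1-1/m)\mu\le\mu'\le\mu$. So
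$$\|Xy-\mu'e\|\le\Big(\frac1{16}+\frac1{10}\Big)\mu\le\frac{\mu'}5,$$
which completes the induction. ∎

**Proof of Theorem 1(i):** We use induction on the level. By (3), $1\le\tilde x_i<2$ and $0.4\le\tilde y_i\le1.2$. Under (4), the weights $1/d_i=\tilde x_i/x_i$ and $d_i/\mu=\tilde y_i/y_i$ lie in $[2^{-3s},2^{3s}]$. In particular, $\|\tilde P\|,\|\tilde Q\|\le2^{4s}$.

*The rounded problem.* Let $N=\tilde PJ^{-1}$, so that $I-N=\tilde QJ^{-1}$. By (1) and (2), $\|2N-I\|\le1$. The matrix $N_\eta=(1-\eta)N+\frac\eta2I$ satisfies
$$\|2N_\eta-I\|\le1-\eta,\qquad\|N_\eta-N\|\le\eta/2,\qquad\|\hat N-N_\eta\|\le2^{-8s}+n2^{-6s}\le\eta/2 .$$
Consequently
$$\|2\hat N-I\|\le1,\qquad \|\hat N-N\|\le\eta,\qquad \|\hat x-\tilde x\|\le\eta,\qquad\|\hat y-\tilde y\|\le\eta. \tag{6}$$
Moreover $\hat x\ge e$, $\hat y\ge e/3$, and
$$\delta(\hat x,\hat y,1)\le\delta(x,y,\mu)+4\eta\le\tfrac18+2^{1-s}\le\tfrac15 .$$

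*Step A3.* We claim that $x'=\hat x+\hat Nv$ and $y'=\hat y+(I-\hat N)v$ are positive and satisfy
$$\delta(x',y',2^{-s})\le\tfrac18-2^{1-s}. \tag{7}$$
For $s=s_0$ this follows from Lemma 3.

Let $s>s_0$. Since $2^{1-s}\le2^{-s/2}$, the first recursive call satisfies (3) and (4) at level $s/2$. By induction it produces a positive point whose distance at parameter $2^{-s/2}$ is at most $1/8$. By Lemma 2(b), the components of this point are at most $8n\le2^{s/2}$. They are multiples of $2^{-12s}$, because the entries of $\hat N$ and $v^1$ are multiples of $2^{-6s}$. Thus the second call also satisfies (3) and (4), and induction gives (7).

*Step A4.* By Lemma 2(b), the components of $x',y'$ lie in $[2^{-2s},2^s]$. Also $v=(x'-\hat x)+(y'-\hat y)$ has norm at most $12n\le2^s$. Hence $\|u-J^{-1}v\|\le2^{-10s}$, and so
$$\|\tilde Pu-Nv\|\le\eta,\qquad\|\tilde Qu-(I-N)v\|\le\eta .$$
Together with (6), this shows that $\tilde x+\tilde Pu$ and $\tilde y+\tilde Qu$ are within $(2+2^s)\eta\le2^{1-4s}$ of $x'$ and $y'$, respectively. They are therefore positive. Their vector of componentwise products differs from $X'y'$ by at most $2^{3-3s}\le2^{-2s}$ in norm. Combining this with (7) and undoing the scaling gives (5).

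Condition (4) on the outermost call was used only to bound the errors caused by $Z\ne J^{-1}$ and by rounding $u$. These errors vanish in the exact form. ∎

The next lemma is a quantitative form of the standard convergence of Tikhonov regularization [5]. The matrix $M+\varepsilon I$ is positive definite, so the problem with data $(M+\varepsilon I,b)$ has a unique solution [5]. Denote its $x$-part by $x^\varepsilon$.

**Lemma 4.** *If LCP has a solution, then it has one whose components $x_i^*$ are at most $\Lambda$, have a common denominator at most $\Lambda$, and satisfy $|x_i^\varepsilon-x_i^*|\le1/(4\Lambda^2)$.*

**Proof:** Let $B$ be the support of $x^\varepsilon$. For $t>0$ the system
$$y=(M+tI)x+b,\qquad x_i=0\ \ (i\notin B),\qquad y_i=0\ \ (i\in B)$$
has a unique solution $(x(t),y(t))$. By Cramer's rule, its components are quotients of integer polynomials in $t$ with a common denominator $f$. The absolute values of the coefficients of each polynomial sum to at most $\prod_i(2+|b_i|+\sum_j|m_{ij}|)\le\Lambda$.

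Such a polynomial, if nonzero, has the sign of its lowest nonzero coefficient on $(0,1/(2\Lambda)]$. Since $(x(\varepsilon),y(\varepsilon))\ge0$, we get $(x(t),y(t))\ge0$ for all $0<t\le\varepsilon$.

Let $(x^\circ,y^\circ)$ solve LCP. For these $t$,
$$0\ge(x(t)-x^\circ)^T(y(t)-y^\circ)\ge t\,(x(t)-x^\circ)^Tx(t),$$
so $\|x(t)\|\le\|x^\circ\|$. After cancelling a common power of $t$, we may therefore write $x_i(t)=f_i(t)/f(t)$ with $f(0)\ne0$.

By continuity, $x_i^*=f_i(0)/f(0)$ defines a solution of LCP, and it has the stated size. Finally, $|f(\varepsilon)f(0)|\ge1/2$ and $|f_i(\varepsilon)f(0)-f_i(0)f(\varepsilon)|\le2\Lambda^2\varepsilon$. Hence $|x_i^\varepsilon-x_i^*|\le4\Lambda^2\varepsilon=1/(4\Lambda^2)$. ∎

**Proof of Theorem 1(ii):** The pair $(I,M')$ is admissible, and $n+1\le\Lambda$. At the initial point, $y_{n+1}=\rho$ and $|y_i-\sigma|\le2\Lambda^2$ for $i\le n$. Thus $y>0$ and
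$$\delta(x,y,\mu)\le2\sqrt n\,\Lambda^2/\sigma\le1/8 .$$
In Version B, condition (4) holds because $s\ge13H+16$ and $\|M'\|\le\Lambda^2$. By part (i), Step 2 of either version ends with $(x,y)>0$, $y=M'x+b'$, and
$$x^Ty\le\tfrac98(n+1)2^{-T}\rho\sigma\le36\Lambda^52^{-T}.$$

Suppose that LCP has a solution. Lemma 4 gives $e^Tx^\varepsilon\le n\rho$, so $x^\circ=(x^\varepsilon,0)$ solves the problem with data $(M',b')$. With $y^\circ=M'x^\circ+b'$ we obtain
$$\varepsilon\sum_{i\le n}(x_i-x_i^\varepsilon)^2\le(x-x^\circ)^T(y-y^\circ)\le x^Ty .$$
Hence $|x_i-x_i^\varepsilon|\le1/(8\Lambda^2)$, and
$$\big|\lfloor x_i\rfloor_{2H+4}-x_i^*\big|\le\Big(\frac1{16}+\frac18+\frac14\Big)\Lambda^{-2}<\frac1{2\Lambda^2}.$$
At most one fraction with denominator at most $\Lambda$ is this close, and the continued fraction method finds it [18, Chapter 6]. Thus $z=x^*$.

If LCP has no solution, the test in Step 4 necessarily fails. ∎

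## 4. Computational complexity

**Theorem 5.** *Let $M$ be positive semi-definite. In the counts below, each arithmetic operation and each comparison has unit cost.*

(a) *For integer data, Version A takes $O(n^2H\log n)$ operations $+,-,\times,/$ and comparisons, on rationals of length polynomial in $H$. In particular, it takes $O(n^2L\log n)$ operations.*

(b) *For integer data, Version B takes $O(n^2H\log H)$ operations $+,-,\times$ and comparisons, on integers of $O(H)$ bits. It can also be implemented with $n^3H(\log H)^{O(1)}$ bit operations.*

(c) *For real data, suppose that a feasible $(x,y)>0$ and $\mu>0$ with $\delta(x,y,\mu)\le1/8$ are given. For any integer $T\ge1$, we can compute a feasible $(x',y')>0$ and $0<\mu'\le2^{-T}\mu$ with $\delta(x',y',\mu')\le1/8$ in $O(n^3+n^2T\log n)$ operations.*

A dyadic number is stored as an integer multiple of a known power of two. We say that it has $O(s)$ bits if it is a multiple of $2^{-O(s)}$ and has absolute value at most $2^{O(s)}$.

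All rounding is done by binary long division. If $\lfloor\alpha/\beta\rfloor$ has $k$ bits, we form $\beta,2\beta,4\beta,\dots$ and subtract these from $\alpha$ in decreasing order whenever possible. This takes $O(k)$ additions, subtractions and comparisons. In particular, rounding a number or a quotient to $O(s)$ bits costs $O(s)$ operations.

**Lemma 6.** *Let $t\ge\log_2n$ be an integer. Consider an $n\times n$ matrix $Z$ and vectors $v,w$ whose entries are at all times integers of absolute value at most $2^t$. After $O(n^2+t)$ operations of preprocessing, each of the following takes $O(nt)$ operations on integers of $O(n+t)$ bits:*

- *computing $Zv$ or $Z^Tv$ exactly;*
- *replacing $Z$ by $Z+vw^T$.*

**Proof:** Let $W=2^{3t+2}$ and $g=\lceil n/t\rceil$. Divide the indices into $\lceil n/g\rceil\le t$ groups of at most $g$ consecutive indices. For a vector $v$, let $[v]$ be the list that contains, for each group $\{i,\dots,i+k\}$, the number
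$$v_i+v_{i+1}W+\dots+v_{i+k}W^k .$$
The map $v\mapsto[v]$ is linear and takes $O(n)$ operations by Horner's rule. We store $[Ze_j]$ for every unit vector $e_j$. These numbers have $O(gt)=O(n+t)$ bits.

The list $[Zv]=\sum_jv_j[Ze_j]$ is computed in $O(nt)$ operations. The entries of $Zv$ are smaller than $W/2$ in absolute value. So the base $W$ digits of $[Zv]+[(W/2)e]$ are exactly the entries of $Zv+(W/2)e$. These digits have $O(nt)$ bits in total, and long division reads them in $O(nt)$ operations.

For an update, add $w_j[v]$ to $[Ze_j]$ for each $j$, again in $O(nt)$ operations. We keep a second copy of the structure for $Z^T$. ∎

We call a matrix stored in this way *packed*. After multiplication by a power of two, the lemma applies to dyadic data of $O(s)$ bits with $t=O(s)$.

**Lemma 7.** *Let $(P,Q)$ be admissible with $\|P\|,\|Q\|\le2^s$, and let $J=AP+CQ$ with $a_i,c_i\in[2^{-3s},2^{3s}]$. Suppose that all these data have $O(s)$ bits.*

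*A packed matrix $Z$ with $O(s)$-bit entries and $\|Z-J^{-1}\|\le2^{-12s}$ can be computed in $O(n^2s)$ operations. This accuracy can be maintained through up to $2^{11s}$ changes of a single pair $(a_i,c_i)$ within the same bounds, at $O(ns)$ operations per change.*

**Proof:** Start from $J=Z=I$. Replace the rows of $J$ one at a time by those of $G=P+Q$, and then one at a time by those of $AP+CQ$. A later change of $(a_i,c_i)$ is again the replacement of one row.

In the first stage $J$ has the form $\left(\begin{smallmatrix}G_{11}&G_{12}\\0&I\end{smallmatrix}\right)$. By (1), $\|G_{11}^{-1}\|\le1$, so $\|J^{-1}\|\le2+\|G\|$. Afterwards Lemma 2(a) applies. Thus $\Gamma=2^{12s}$ bounds $n$, the number of replacements, and all the norms $\|J\|$ and $\|J^{-1}\|$.

We maintain the invariant that, after $k$ replacements,
$$Z=(J+E)^{-1},\qquad\|E\|\le k\Gamma^{-5}\le\Gamma^{-4}. \tag{8}$$
It implies $\|Z\|\le2\Gamma$ and $\|Z-J^{-1}\|=\|ZEJ^{-1}\|\le2\Gamma^{-2}\le2^{-12s}$.

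Let the next matrix be $J'=J+e_ih^T$. Then $Z^*=(J'+E)^{-1}$ exists, and both $Z^*$ and its inverse have norm at most $2\Gamma$. The Sherman–Morrison formula gives
$$Z^*=Z-vw^T,\qquad v=Ze_i,\qquad w=\frac{Z^Th}{1+h^Tv}=(Z^*)^Th .$$
So $\|v\|\le2\Gamma$ and $\|w\|\le4\Gamma^2$.

Compute $v$ and $Z^Th$ by Lemma 6. Round $v$ and $w$ to multiples of $\Gamma^{-11}$, obtaining $\tilde v$ and $\tilde w$, and put $Z'=Z-\tilde v\tilde w^T$. Then $\|Z'-Z^*\|\le7\Gamma^{-8}$. Hence $Z'$ is nonsingular and
$$\|(Z')^{-1}-(Z^*)^{-1}\|\le2(2\Gamma)^2\cdot7\Gamma^{-8}\le\Gamma^{-5},$$
which preserves (8).

The entries of $Z$ remain multiples of $\Gamma^{-22}$ of absolute value at most $2\Gamma$, so they have $O(s)$ bits. Each replacement costs $O(ns)$ operations, and the initialization consists of $2n$ replacements. ∎

**Proof of Theorem 5:** We first bound the cost of the two procedures.

*The cost of SHORT.* Here $s=s_0$. By Lemma 2(b), all iterates have components in $[2^{-2s},2^s]$. These components are multiples of $2^{-18s}$, so they have $O(s)$ bits. There are $1+ms$ steps. With $\hat N$ and $\bar Z$ packed, each step costs $O(ns)$ operations apart from the resets.

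By Lemma 3, one step changes the vector of the $2n$ logarithms $\ln x_i,\ln y_i$ by at most $\sqrt n$ in the 1-norm. A reset of index $i$ requires $\ln x_i$ or $\ln y_i$ to have moved by at least $\ln1.05$ since the previous reset of $i$, or since the start. So there are at most
$$\sqrt n\,(1+ms)/\ln1.05\le441ns\le2^{11s}$$
resets. By Lemma 7 each costs $O(ns)$ operations. Thus SHORT takes $O(n^2s_0^2)$ operations.

*The cost of ADVANCE.* Consider an ordinary call at level $s$. All its data have $O(s)$ bits, with an absolute constant, by (4) and the roundings in A2 and A4. Its own work is as follows.

1. The numbers $d_i$ are found with $O(ns)$ operations.
2. The matrix $Z$ is found with $O(n^2s)$ operations by Lemma 7.
3. The product $\tilde PZ$ consists of $n$ packed products and takes $O(n^2s)$ operations.
4. The roundings and the remaining vector operations take $O(n^2s)$ operations.

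So the cost $C(s)$ satisfies $C(s)\le2C(s/2)+O(n^2s)$ and $C(s_0)=O(n^2s_0^2)$. It follows that
$$C(s)=O\big(n^2s\log(ns)\big). \tag{9}$$
All integers involved have $O(n+s)$ bits, and no division is used.

*Part (c).* Replacing $(M,b,x,y)$ by $(XMX,Xb,e,Xy)$, we may assume that $x=e$. Let $s$ be the least level with $s\ge\min\{n,T\}$, so that $s=O(n)$. Apply the exact form of ADVANCE to $(I,M)$ a total of $\lceil T/s\rceil$ times.

In each round, Gaussian elimination gives $J^{-1}$ in $O(n^3)$ operations. The numbers rounded in A2 are at most 2 in absolute value, so A2 takes $O(n^2s)$ operations. The proof of Theorem 1(i) shows that each $d_i$ changes by a factor $2^{\pm O(s)}$ between rounds, so it is updated in $O(s)$ operations. By (9), a round costs $O(n^3+n^2s\log n)$.

If there is only one round, then $s\le\max\{s_0,2T\}$. If there is more than one, then $s\ge n$ and there are at most $2T/s$ rounds. In both cases the total is $O(n^3+n^2T\log n)$.

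*Steps 1, 3 and 4.* Step 1 takes $O(n^2+H)$ operations. In Step 3 we have $x_i\le(n+1)\rho$ for $i\le n$, because $y_{n+1}>0$. So the truncated values have $O(H)$ bits.

The partial quotients of the Euclidean algorithm on $O(H)$-bit integers have $O(H)$ bits in total. Each continued fraction therefore takes $O(H)$ operations by long division. The least common denominator is built in the same way, stopping if it exceeds $\Lambda$. These steps take $O(n^2+nH)$ operations on $O(H)$-bit numbers, apart from the first truncation in Version A, which acts on longer rationals.

*Part (a).* Step 2 is the method of part (c) in dimension $n+1$. No preliminary scaling is needed, since the initial $x_i$ are powers of two. As $T=O(H)$ and $H\ge n$, the total is $O(n^2H\log n)$.

In every round, $\mu$ and the $d_i$ are powers of two between $2^{-O(H)}$ and $2^{O(H)}$. Hence $J$ has $O(H)$-bit entries, and Gaussian elimination on $J$ involves only rationals of polynomial length [18]. The iterate $x$ is the initial point plus $O(H)$ vectors $J^{-1}v$, so it also has polynomial length.

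*Part (b).* Here $s=O(H)$ and $n\le H$, so (9) gives the operation count and the length of the integers.

In the bit model, digits are read directly, and multiplication, division and continued fractions take quasi-linear time [17]. An operation of Lemma 6 then consists of $O(n^2/g)$ products of $O(gt)$-bit numbers. It costs $n^2t$ bit operations up to logarithmic factors.

A call at level $s$ makes $O(n)$ such operations and $O(n^2)$ other operations or roundings on $O(s)$-bit numbers. A call of SHORT makes $O(ns_0)$ such operations. Each of the $O(\log H)$ levels therefore costs $n^3H(\log H)^{O(1)}$ bit operations, and Steps 1, 3 and 4 cost no more. ∎

## 5. Conclusions

For integer data and a positive semi-definite matrix, we have lowered the bound $O(n^3L)$ of [14] to $O(n^2L\log n)$ unit-cost operations and removed the need for an initial interior point. The exponent 2 does not depend on $\omega$. Compared with $n^{9/4}L$, the bound is smaller by a factor $n^{1/4}/\log n$.

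The number of rank one updates is still $O(n)$ per halving of the path parameter. What has changed is their cost. The recursion lets almost all of them be done with $O(\log n)$-bit entries, and packing then reduces each to $O(n\log n)$ operations.

Two questions remain. One is whether the factor $\log n$ can be removed. The other is whether the cost per bit of accuracy can be brought polynomially below $n^\omega$, if $\omega>2$, without storing several entries in one number.
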